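\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A parameter estimator that is efficient uniformly in the mass,\\ including the Smoluchowski--Kramers limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an estimator for the force parameter of a Langevin equation from sampled positions. It uses neither the mass nor the noise intensity, and it has no tuning parameter. When the mesh $h$ tends to zero and the horizon $T$ to infinity, it is consistent with error $O_{\P}(T^{-1/2}+h)$, uniformly over all masses in an interval $[0,\bar\mu]$. If $Th^2\to0$, it is uniformly asymptotically normal and attains the local minimax bound for continuous observation of position and velocity. No relation between the mass and the mesh is needed. A harmonic trap shows that the least squares estimator based on the Smoluchowski--Kramers approximation is not uniformly consistent.
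\end{abstract}

\section{Introduction}
A particle of small mass $\mu$ in a viscous fluid is usually described by a first order equation, its Smoluchowski--Kramers approximation. He, Duan and Cheng \cite{HDC} estimate a parameter of the force by fitting this equation, by least squares, to $n$ positions of the true second order motion. They prove consistency by letting $\mu\to0$ with $n$ fixed, and then letting $n\to\infty$ in the theorem of Kasonga \cite{Kas}. This gives no rate and no statement about a given positive mass. The order of the limits also matters, as Section \ref{sec:ex} shows.

Other work treats two regimes separately. When the fast time scale vanishes, fitting the limit equation is in general biased. The bias can be removed by subsampling, as shown by Pavliotis and Stuart \cite{PS} and Papavasiliou, Pavliotis and Stuart \cite{PPS}, or by filtering the data \cite{AGPSZ,PRZ}. These methods require a small scale parameter and the choice of a subsampling step or a filter. Limit theorems in which the horizon grows while the scale parameter vanishes are proved in \cite{BK} for a class of one-dimensional diffusions. When the mass is fixed and positive, the velocity is recovered by finite differences. The corrected contrasts of Gloter \cite{G06}, Samson and Thieullen \cite{ST}, and Pilipovic, Samson and Ditlevsen \cite{PSD} then give asymptotically normal estimators if the mesh $h$ satisfies $nh\to\infty$ and $nh^2\to0$; see also \cite{AR}. This theory allows more general drifts than ours and estimates the noise as well, but it concerns meshes much smaller than the relaxation time of the velocity.

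In this paper we give one estimator for both regimes and for everything between them. The mass is unknown. It may be zero, fixed, or vary with $n$ in any way in a bounded interval. We prove uniform and almost sure consistency (Theorem \ref{th:cons}), a uniform rate and central limit theorem with no error term in $\mu$ (Theorem \ref{th:clt}), and asymptotic efficiency even among estimators that see the whole trajectory (Theorem \ref{th:eff}). Normality and efficiency need $nh^3\to0$, which includes the design $h\asymp n^{-1/2}$ of \cite{HDC}. We know of no earlier estimator with these properties uniformly in the mass.

The autoregression in Lemma \ref{lem:reg} is the nonlinear form of the well known ARMA structure of an integrated Ornstein--Uhlenbeck process, whose estimation is studied in \cite{G01}. Correcting a contrast by squared second differences is an idea of Gloter \cite{G06}, and the value $\chi(0)=3/2$ below is his correction factor. Our contribution is a correction valid for every ratio $\mu/h$, its concavity, and error bounds that do not deteriorate as $\mu\to0$.

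\section{Settings and assumptions}
Let $W$ be a Brownian motion in $\R^d$, and let $x^\mu$ solve
\begin{equation}\label{sde}
\mu\ddot x^\mu=b(x^\mu,\vt)-\gamma\dot x^\mu+\sigma\dot W,\qquad x^\mu(0)=x_0,\quad \dot x^\mu(0)=v_0 .
\end{equation}
For $\mu=0$ this means the first order equation $\gamma\dot x=b(x,\vt)+\sigma\dot W$, $x(0)=x_0$. The initial data are independent of $W$, have all moments, and do not depend on $\mu$. As in \cite{HDC}, the friction $\gamma>0$ is known. The true parameter $\vt^0\in\Theta\subset\R^\ell$, the intensity $\sigma>0$ and the mass $\mu\in[0,\bar\mu]$ are unknown.

We observe $X_k=x^\mu(t_k)$ at $t_k=kh$, $0\le k\le n+1$. Here $h=h_n$, $T=T_n=nh$ and $h\le1\le T$. Put
\[
f_\vt=\frac{b(\cdot,\vt)}{\gamma},\quad u_k=\frac{X_{k+1}-X_k}{h},\quad w_k=u_{k+1}-u_k,\quad
\av{a}=\frac1n\sum_{k=0}^{n-1}a_k,\quad \|a\|_n=\av{|a|^2}^{1/2}.
\]
Inside $\av{\cdot}$ and $\|\cdot\|_n$, functions of the position are evaluated at $X_k$. The estimator $\tilde\vt_n^\mu$ of \cite{HDC} minimizes $\|u-f_\vt\|_n^2$. We use instead the objective function
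\begin{equation}\label{F}
F_n^\mu(\vt,q)=q^2\|u-f_\vt\|_n^2-2q\av{f_\vt\cdot w}-\Phi(q)\|w\|_n^2,\qquad (\vt,q)\in\Theta\times[0,1],
\end{equation}
where
\[
\Phi(q)=\int_0^q\chi,\qquad \chi(q)=q+\frac1{\Psi(q)},\qquad
\Psi(q)=\sum_{j\ge0}\frac{2q^j}{j+3}=\frac{-2\log(1-q)-2q-q^2}{q^3},
\]
and $\chi(1)=1$. The function \eqref{F} depends on $\mu$ and $\sigma$ only through the data. The variable $q$ stands for $1-e^{-\gamma h/\mu}$, the fraction of the velocity lost to friction in one step.

\medskip\noindent
{\bf Our estimator is any measurable minimizer $(\hat\vt_n^\mu,\hat q_n^\mu)$ of \eqref{F}. The aim is to control $\hat\vt_n^\mu-\vt^0$ uniformly in $\mu\in[0,\bar\mu]$.}

\medskip
Consistency uses four assumptions. Throughout, $C$ and $c$ denote positive constants.
\begin{itemize}
\item[A1.] $\Theta$ is compact.
\item[A2.] For all $x,y\in\R^d$ and $\vt,\vt'\in\Theta$,
\[
|b(x,\vt)-b(y,\vt)|\le C|x-y|,\qquad |b(x,\vt)-b(x,\vt')|\le C(1+|x|)^C|\vt-\vt'|.
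\]
\item[A3.] At the true parameter, $\sup_{0\le\mu\le\bar\mu}\sup_{t\ge0}\E|x^\mu(t)|^m<\infty$ for every $m\ge1$.
\item[A4.] If $\vt\ne\vt^0$, the functions $b(\cdot,\vt)$ and $b(\cdot,\vt^0)$ are different.
\end{itemize}
By A1 and A2, $|f_\vt(x)|\le C(1+|x|)$. Assumption A3 replaces the stationarity, ergodicity and moment condition that \cite{HDC} imposes on the first order equation alone. It is a stronger moment requirement, since we follow \eqref{sde} itself over long times. By Lemma \ref{lem:lyap}, it follows from a condition on the force:
\begin{itemize}
\item[A3$'$.] $b(\cdot,\vt^0)=-\nabla V+b_1$, where $V\ge0$, $\nabla V$ is Lipschitz, and
\[
x\cdot b(x,\vt^0)+2\bar\mu\gamma^{-2}|b_1(x)|^2\le C-c|x|.
\]
\end{itemize}
A Lipschitz conservative force with $x\cdot b\le C-c|x|$ satisfies A3$'$ for every $\bar\mu$. Any Lipschitz force with $x\cdot b\le C-c|x|^2$ satisfies it, with $V=0$, for some $\bar\mu>0$. For the limit distribution we add:
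\begin{itemize}
\item[A5.] $\Theta$ contains a closed ball $\Theta_0$ centred at $\vt^0$. On $\R^d\times\Theta_0$ the function $b$ is $C^3$, with derivatives bounded by a polynomial in $|x|$. The vector fields $\partial_{\vt_i}b(\cdot,\vt^0)$, $1\le i\le\ell$, are linearly independent.
\end{itemize}
Almost sure statements are made for designs with
\begin{equation}\label{S}
\sum_n\,(h_n^m+T_n^{-m})<\infty\quad\text{for some }m\ge1,
\end{equation}
such as $h_n\asymp n^{-a}$ with $0<a<1$. Any design with $h\to0$ and $T\to\infty$ has a subsequence satisfying \eqref{S}.

\section{Consistency}
We usually omit the indices $\mu$ and $n$. With the convention $e^{-t/0}=0$ for $t>0$, set
\[
f=f_{\vt^0},\quad \eps=\frac\mu\gamma,\quad s=\frac\sigma\gamma,\quad D=s^2d,\quad
q_0=1-e^{-h/\eps},\quad \delta=\frac h{q_0},\quad \kappa=\frac\eps\delta .
\]
Then $\max(\eps,h)\le\delta\le\eps+h$. Let $p=\eps\dot x$, with $p=0$ if $\mu=0$, and let $Z=(x,p)$, $p_k=p(t_k)$, $Z_k=Z(t_k)$. The process $Y=x+p$ satisfies $dY=f(x)\,dt+s\,dW$. For $t>t'$, variation of constants gives
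\begin{equation}\label{voc}
\begin{aligned}
p(t)&=e^{-(t-t')/\eps}p(t')+\int_{t'}^te^{-(t-r)/\eps}\,dY(r),\\
x(t)-x(t')&=(1-e^{-(t-t')/\eps})p(t')+\int_{t'}^t(1-e^{-(t-r)/\eps})\,dY(r).
\end{aligned}
\end{equation}

We write $A=\cO(a)$ if $(\E|A|^m)^{1/m}\le C_ma$ for every $m\ge1$, with $C_m$ independent of $\mu,h,n$ and of time indices. Let $(\mathcal F_t)$ be the filtration of $W$ and the initial data. We use three standard facts.
\begin{itemize}
\item[(F1)] Let $1\le j\le 2n$. If $A_k=\cO(a)$ is $\mathcal F_{t_{k+j}}$-measurable and $\E[A_k|\mathcal F_{t_k}]=0$, then $\av A=\cO(a\sqrt{j/n})$. This is Burkholder's inequality on each residue class modulo $j$.
\item[(F2)] If a continuous random field on a compact subset of $\R^\ell$ satisfies $A(\vt)=\cO(a)$ and $A(\vt)-A(\vt')=\cO(a|\vt-\vt'|)$ uniformly, then $\sup_\vt|A(\vt)|=\cO(a)$. This is Kolmogorov's chaining bound.
\item[(F3)] Under \eqref{S}, a sequence that is $\cO(\sqrt h+T^{-1/2})$ tends to zero a.s., by Borel--Cantelli.
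\end{itemize}
From A3, \eqref{voc} and $1-e^{-2h/\eps}\le2q_0$ we obtain, for $|t-t'|\le2h$,
\begin{equation}\label{mom}
p(t)=\cO(\sqrt\eps),\quad x(t)-x(t')=\cO(h\delta^{-1/2}),\quad u_k=\cO(\delta^{-1/2}),\quad Z(t)-Z(t')=\cO(\sqrt h).
\end{equation}
In particular, if $\psi\in C^1$ has a gradient of polynomial growth, then
\begin{equation}\label{riem}
\av{\psi(Z)}=\frac1T\int_0^T\psi(Z(t))\,dt+\cO(\sqrt h).
\end{equation}

We begin with the two properties for which $\Phi$ was chosen.

\begin{Lemma}\label{lem:chi}
The function $\chi$ decreases from $3/2$ to $1$ on $[0,1]$, so $\Phi$ is concave. Moreover,
\begin{equation}\label{chiid}
\chi(q_0)\,[2-(2+q_0)\kappa]=2q_0(1-\kappa).
\end{equation}
\end{Lemma}
\begin{proof}
The coefficient of $q^j$ in $\Psi^2$ is
\[
\sum_{i=0}^j\frac4{(i+3)(j-i+3)}\le\frac{4(j+1)}{3(j+3)}\le\frac{2(j+1)}{j+4},
\]
and the last number is the coefficient of $q^j$ in $\Psi'$. Hence $\chi'=1-\Psi'/\Psi^2\le0$. Also $\Psi(0)=2/3$ and $\Psi(1-)=\infty$. For $\eps=0$ both sides of \eqref{chiid} equal $2$. For $\eps>0$ we have $-\log(1-q_0)=q_0/\kappa$, so $2-(2+q_0)\kappa=\kappa q_0^2\Psi(q_0)$. The left side of \eqref{chiid} is therefore $q_0[2-(2+q_0)\kappa]+\kappa q_0^2=2q_0(1-\kappa)$.
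\end{proof}

Next we eliminate the unobserved velocity. For $0\le t<h$ define
\[
\rho(t)=e^{-(h-t)/\eps},\qquad K(t)=\frac{\rho(t)-(1-q_0)}{q_0},\qquad K(t+h)=1-K(t).
\]
Thus $0\le K\le1$ and $\int_0^{2h}K=h$. Set $e_k=r_k+\xi_k$, where
\[
r_k=\frac1h\int_0^{2h}K(t)[f(x(t_k+t))-f(X_k)]\,dt,\qquad \xi_k=\frac sh\int_0^{2h}K(t)\,dW(t_k+t).
\]
By A2 and \eqref{mom}, $r_k=\cO(h\delta^{-1/2})=\cO(\sqrt h)$ and $\xi_k=\cO(h^{-1/2})$.

\begin{Lemma}\label{lem:reg}
Assume A1--A3. Then
\begin{align}
\delta u_k&=p_k+\alpha_k+\omega_k,\label{u}\\
w_k&=q_0\,[f(X_k)-u_k+e_k],\label{w}
\end{align}
where
\[
\alpha_k=\int_0^h(1-K(t))f(x(t_k+t))\,dt=\cO(h),\qquad \omega_k=s\int_0^h(1-K(t))\,dW(t_k+t)=\cO(\sqrt h).
\]
Furthermore,
\begin{equation}\label{unif}
\sup_{\vt}|\av{f_\vt\cdot e}|=\cO(\sqrt h+T^{-1/2}),\qquad
\sup_\vt|\av{f_\vt\cdot(f-u+e)}|\le C\delta\|u\|_n^2+\cO(T^{-1}).
\end{equation}
\end{Lemma}
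\begin{proof}
Since $1-\rho=q_0(1-K)$ on $[0,h)$, the second line of \eqref{voc} gives \eqref{u}. The first line gives $p_{k+1}-(1-q_0)p_k=\int_0^h\rho(t)\,dY(t_k+t)$. As $\rho-(1-q_0)(1-K)=K$ on $[0,h)$, it follows that
\[
\delta\,[u_{k+1}-(1-q_0)u_k]=\int_0^{2h}K(t)\,dY(t_k+t),
\]
which is \eqref{w}. The first bound in \eqref{unif} follows from $r_k=\cO(\sqrt h)$, (F1) applied to $\xi$, A2 and (F2). For any vector field $\varphi$, \eqref{w} and summation by parts give
\begin{equation}\label{sbp}
\av{\varphi\cdot(f-u+e)}=\frac\delta T\Big[\varphi(X_n)\cdot u_n-\varphi(X_0)\cdot u_0-\sum_{k=0}^{n-1}\big(\varphi(X_{k+1})-\varphi(X_k)\big)\cdot u_{k+1}\Big].
\end{equation}
The second bound follows, because $|f_\vt(X_{k+1})-f_\vt(X_k)|\le Ch|u_k|$.
\end{proof}

The regressor $u_k$ in \eqref{w} is correlated with the noise $e_k$. The next lemma is a discrete energy balance, and shows that $\Phi$ compensates for this correlation at every ratio $\mu/h$. Put
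\[
U=\av{u\cdot(u-f)},\qquad Q=\|w\|_n^2,\qquad N=U-\frac{\chi(q_0)}{2q_0}Q,\qquad B=\av{p\cdot\xi},\qquad \tau=h+T^{-1}.
\]

\begin{Lemma}\label{lem:energy}
Assume A1--A3. Then $B=\cO(\sqrt{\eps/T})$, $\frac12\le\frac{1-\kappa}{q_0}\le1$, and
\[
\delta U=D\,\frac{1-\kappa}{q_0}+B+\cO(\tau),\qquad \delta N=B+\cO(\tau).
\]
\end{Lemma}
\begin{proof}
The bound on $B$ follows from (F1). Note that $n^{-1/2}=\sqrt{h/T}\le\tau$. Since $q_0\sqrt\eps\le\sqrt h$, we also have $q_0B=\cO(\tau)$.

The means of $\rho$ and $\rho^2$ on $[0,h)$ are $\kappa$ and $(1-q_0/2)\kappa$. So $(1-\kappa)/q_0$ is the mean of $1-K$ on $[0,h)$. It lies in $[\frac12,1]$ because $0\le K(t)\le t/h$ by convexity. Likewise,
\[
\lambda:=\frac1h\int_0^hK(1-K)\,dt=\frac{(1-q_0/2)\kappa-1+q_0}{q_0^2}.
\]
We have $\E[\omega_k\cdot\xi_k|\mathcal F_{t_k}]=D\lambda$ and $\E[h|\xi_k|^2|\mathcal F_{t_k}]=D(1-2\lambda)$. Since $\alpha_k=f(X_k)\int_0^h(1-K)+\cO(h^{3/2})$, (F1) gives $\av{\alpha\cdot\xi}=\cO(h)$. Also $\delta u_k\cdot r_k=\cO(h)$ and $h|e_k|^2=h|\xi_k|^2+\cO(h)$. Using \eqref{u} and (F1), we get
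\begin{equation}\label{ue}
\delta\av{u\cdot e}=D\lambda+B+\cO(\tau),\qquad h\|e\|_n^2=D(1-2\lambda)+\cO(\tau).
\end{equation}
The identity $2u_k\cdot w_k=|u_{k+1}|^2-|u_k|^2-|w_k|^2$ gives $\delta\av{u\cdot w}=-\delta Q/2+\cO(1/n)$.

Write $\tilde Q=\delta Q/q_0$. Multiply \eqref{w} by $\delta u_k/q_0$ and average. As $1/(nq_0)=\delta/T$, we obtain
\begin{equation}\label{en1}
\delta U=\tfrac12\tilde Q+D\lambda+B+\cO(\tau).
\end{equation}
Now multiply \eqref{w} by $\delta w_k/q_0$ and average:
\[
\tilde Q=\delta\av{w\cdot f}-\delta\av{w\cdot u}+\delta\av{w\cdot e}.
\]
The first term equals $h\av{f\cdot(f-u+e)}$, which is $\cO(h)$ by \eqref{unif} and \eqref{mom}. The second is $q_0\tilde Q/2+\cO(1/n)$. By \eqref{w} and \eqref{ue}, the third is
\[
h\av{f\cdot e}-q_0\delta\av{u\cdot e}+h\|e\|_n^2=D[1-(2+q_0)\lambda]+\cO(\tau).
\]
The formula for $\lambda$ gives $1-(2+q_0)\lambda=(1-q_0/2)[2-(2+q_0)\kappa]/q_0^2$. Dividing by $1-q_0/2\ge1/2$, we find
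\[
\tilde Q=D\,\frac{2-(2+q_0)\kappa}{q_0^2}+\cO(\tau).
\]
Substitution in \eqref{en1} gives the formula for $\delta U$. In $\delta N=\delta U-\chi(q_0)\tilde Q/2$, the deterministic terms cancel by \eqref{chiid}, and $\chi$ is bounded.
\end{proof}

We also need a law of large numbers in which the mass may vary. Let $P^\mu$ be the time-one transition kernel on $\R^{2d}$ defined by \eqref{voc}. For $\mu=0$, a process started at $(x,p)$ moves at once to $(x+p,0)$ and then follows the first order equation. Given masses $\mu_n\in[0,\bar\mu]$, let $\nu_n$ be the empirical law of $Z_0,\dots,Z_{n-1}$ and let $M_n=\av{|Z|^4}$.

\begin{Lemma}\label{lem:erg}
Assume A1--A3.
\begin{itemize}
\item[(a)] $P^\mu$ has a unique invariant probability $\pi_\mu$, and $\pi_\mu$ has all moments. It is equivalent to Lebesgue measure on $\R^{2d}$ if $\mu>0$, and on $\R^d\times\{0\}$ if $\mu=0$.
\item[(b)] Under \eqref{S}, almost surely, $\nu_n\to\pi_{\mu_*}$ weakly along every subsequence on which $M_n$ is bounded and $\mu_n$ has a limit $\mu_*$.
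\item[(c)] If $h\to0$, $T\to\infty$ and $\mu_n\to\mu_*$, then $\av{\psi(Z)}\to\pi_{\mu_*}(\psi)$ in probability for every continuous $\psi$ of polynomial growth.
\end{itemize}
\end{Lemma}
\begin{proof}
For $t>0$, the function $e^{-t/\eps}$ is bounded by one and continuous in $\eps\ge0$. Apply Gronwall's lemma and dominated convergence to \eqref{voc}. This shows that $Z(1)$ is continuous in $L^2$ as a function of $\mu$ and the starting point $z$. Hence $P^\mu\psi(z)$ is jointly continuous on $[0,\bar\mu]\times\R^{2d}$ for bounded continuous $\psi$.

(a) Existence and the moments follow from A3, \eqref{mom} and the Krylov--Bogoliubov argument. Since $f$ has linear growth, Girsanov's theorem shows that $P^\mu(z,\cdot)$ is equivalent to the corresponding law for $f=0$. By \eqref{voc}, that law is a nondegenerate Gaussian on $\R^{2d}$ if $\mu>0$, and on $\R^d\times\{0\}$ if $\mu=0$. All invariant probabilities are thus equivalent to the stated measure. Uniqueness follows, because distinct ergodic ones are mutually singular.

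(b) Let $\psi$ be bounded and Lipschitz, and let $j=\lceil1/h\rceil$. Then
\[
\nu_n(P^{\mu_n}\psi-\psi)=\frac1n\sum_{k<n}\big[P^{\mu_n}\psi(Z_k)-\psi(Z(t_k+1))\big]+\frac1n\sum_{k<n}\big[\psi(Z(t_k+1))-\psi(Z_k)\big].
\]
The first average is $\cO(T^{-1/2})$ by (F1). In the second, replacing $t_k+1$ by $t_{k+j}$ costs $\cO(\sqrt h)$, and what remains telescopes to $\cO(1/T)$. By (F3), the left side tends to zero a.s., simultaneously for all $\psi$ in a countable measure determining family. Along a subsequence as in (b), $(\nu_n)$ is tight and $P^{\mu_n}\psi\to P^{\mu_*}\psi$ locally uniformly. So every limit point of $(\nu_n)$ is invariant for $P^{\mu_*}$.

(c) We may pass to a subsequence satisfying \eqref{S}. For bounded $\psi$, (b) gives $1_{\{M_n\le R\}}(\nu_n(\psi)-\pi_{\mu_*}(\psi))\to0$ a.s., while $\P(M_n>R)\le C/R$. The general case follows by truncation, since $Z(t)=\cO(1)$.
\end{proof}

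The next proof uses a Lyapunov function of the kind familiar from \cite{Wu}.

\begin{Lemma}\label{lem:lyap}
Under A1 and A2, condition A3$'$ implies A3. Under A1--A3 and \eqref{S}, $\sup_nM_n<\infty$ a.s. if either A3$'$ holds or $\mu_n$ is constant.
\end{Lemma}
\begin{proof}
Assume A3$'$ and let $\cE=1+|x+p|^2+|p|^2+4\eps V(x)/\gamma$. This is comparable to $1+|Z|^2$, uniformly in $\mu$. For $\eps>0$ its It\^o drift is
\[
2x\cdot f+\frac4\gamma\,p\cdot b_1-\frac2\eps|p|^2+2D\le2x\cdot f+\frac{4\eps}{\gamma^2}|b_1|^2-\frac{|p|^2}\eps+2D\le C-c\sqrt\cE .
\]
For $\eps=0$ the drift is $2x\cdot f+D$, and the same bound holds. The quadratic variation of $\cE$ grows at a rate at most $C\cE$. Hence, for small $\beta>0$, the drift of $\Lambda=\exp(\beta\sqrt\cE)$ is at most
\[
\Lambda\,(C\beta\cE^{-1/2}-c\beta+C\beta^2)\le C'-c'\Lambda,\qquad c'>0.
\]
Thus $\E[\Lambda(t)|\mathcal F_0]\le C+\Lambda(0)$. Jensen's inequality for the concave function $y\mapsto\log^m(e^m+y)$ gives $\E[|Z(t)|^m|\mathcal F_0]\le C_m(1+|Z(0)|)^m$, which proves A3.

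In the same way, the drift of $\cE^{5/2}$ is at most $C-c\cE^2$. Integrating and applying Burkholder's inequality gives $T^{-1}\int_0^T\cE^2dt\le C+\cO(T^{-1/2})$. So $M_n$ is a.s.\ bounded by \eqref{riem} and (F3).

If $\mu_n=\mu$ is constant, $\pi_\mu$ is ergodic and the law of $Z(1)$ is absolutely continuous with respect to it. Birkhoff's theorem then shows that $T^{-1}\int_0^T|Z|^4dt$ has a finite limit a.s., and we conclude as before.
\end{proof}

\begin{Theorem}\label{th:cons}
Assume A1--A4, $h\to0$ and $T\to\infty$.
\begin{itemize}
\item[(i)] The estimator is {\bf uniformly consistent}: for every $a>0$,
\[
\sup_{0\le\mu\le\bar\mu}\P\big(|\hat\vt_n^\mu-\vt^0|>a\big)\to0 .
\]
\item[(ii)] Under \eqref{S}, $\hat\vt_n^\mu\to\vt^0$ a.s.\ for each $\mu\in[0,\bar\mu]$. If A3$'$ also holds, then $\hat\vt_n^{\mu_n}\to\vt^0$ a.s.\ for every sequence $(\mu_n)$ in $[0,\bar\mu]$.
\item[(iii)] Under \eqref{S} and A3$'$, the estimator of \cite{HDC} satisfies $\tilde\vt_n^{\mu_n}\to\vt^0$ a.s.\ whenever $\mu_n/h_n\to0$.
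\end{itemize}
In (i) and (ii), $\hat\eta=\hat q/q_0-1$ tends to zero in the same sense.
\end{Theorem}
\begin{proof}
For $q=q_0(1+\eta)$ put $\Delta=f_\vt-f+\eta(f_\vt-u)$, so that $q(f_\vt-u)=q_0(f-u+\Delta)$. Insert \eqref{w} in the middle term of \eqref{F} and expand. This gives
\begin{equation}\label{basic}
\frac{F_n(\vt,q)-F_n(\vt^0,q_0)}{q_0^2}=\|\Delta\|_n^2+2\eta N-2\av{(f_\vt-f+\eta f_\vt)\cdot e}+\mathcal R(\eta),
\end{equation}
where $\mathcal R(\eta)=q_0^{-2}Q\,[\Phi(q_0)+\chi(q_0)(q-q_0)-\Phi(q)]$. By concavity, $\mathcal R\ge0$. We write $\hat f$ and $\hat\Delta$ for the values of $f_\vt$ and $\Delta$ at the minimizer.

Fix any sequence $(\mu_n)$ and suppose \eqref{S}. Work on the event of probability one where Lemma \ref{lem:erg}(b) holds and where, by (F3), the quantities $B$, $\|\delta u-p\|_n$ and the $\cO$-terms in \eqref{unif} and Lemma \ref{lem:energy} tend to zero. We claim that
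\begin{equation}\label{claim}
(\hat\vt,\hat\eta)\to(\vt^0,0)\quad\text{along every subsequence on which $M_n$ is bounded.}
\end{equation}
By compactness we may assume that $\mu_n\to\mu_*$ and $\hat\vt\to\vt_*$. Then $\sup_\vt\|f_\vt\|_n$ is bounded. Moreover $\nu_n(\psi_n)\to\pi_{\mu_*}(\psi)$ whenever continuous functions $\psi_n$ of uniformly quadratic growth converge locally uniformly to $\psi$.

{\it Case $\mu_*>0$.} Here $\delta\to\eps_*=\mu_*/\gamma$ and $N\to0$. Also $\|u-v\|_n\to0$, where $v=p/\eps_*$. We may assume that $(1,\hat\eta)/(1+|\hat\eta|)\to(a_1,a_2)$, with $a_1+|a_2|=1$. At the minimizer, \eqref{basic} is nonpositive. Dividing it by $(1+|\hat\eta|)^2$ and passing to the limit gives
\[
\pi_{\mu_*}\big(|a_1(f_{\vt_*}-f)+a_2(f_{\vt_*}-v)|^2\big)=0 .
\]
By Lemma \ref{lem:erg}(a), the integrand vanishes for all $(x,v)$. Its dependence on $v$ forces $a_2=0$. Thus $\hat\eta\to0$ and $f_{\vt_*}=f$, so $\vt_*=\vt^0$ by A4.

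{\it Case $\mu_*=0$.} Here $\delta\to0$. By Lemma \ref{lem:energy}, both $\delta\|u\|_n^2$ and $\delta\|\hat f-u\|_n^2$ eventually lie in $[D/3,2D]$. By \eqref{basic}, the inequality $F_n(\hat\vt,\hat q)\le F_n(\hat\vt,q_0)$ implies
\[
\hat\eta^2\|\hat f-u\|_n^2+2\hat\eta\big[\av{(\hat f-f)\cdot(\hat f-u)}+N-\av{\hat f\cdot e}\big]\le0 .
\]
Multiplying by $\delta$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eta}
|\hat\eta|\le C\big(\sqrt\delta\,\|\hat f-f\|_n+\delta|N|+\delta|\av{\hat f\cdot e}|\big),
\end{equation}
so $\hat\eta\to0$. Next, $F_n(\hat\vt,\hat q)\le F_n(\vt^0,\hat q)$ gives, after division by $q_0^2(1+\hat\eta)^2$,
\[
\|\hat f-f\|_n^2\le2\av{(\hat f-f)\cdot e}-\frac{2\hat\eta}{1+\hat\eta}\av{(\hat f-f)\cdot(f-u+e)} .
\]
The right side tends to zero by \eqref{unif}. Hence $\pi_0(|f_{\vt_*}-f|^2)=0$ and $\vt_*=\vt^0$. This proves \eqref{claim}.

Statement (ii) follows from \eqref{claim} and Lemma \ref{lem:lyap}. Since $\P(M_n>R)\le C/R$, \eqref{claim} also gives convergence in probability for every sequence $(\mu_n)$. Condition \eqref{S} is removed from this conclusion by passing to subsequences. As $(\mu_n)$ is arbitrary, (i) follows.

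For (iii), minimality gives $\|f_{\tilde\vt}-f\|_n^2\le4\sup_\vt|\av{f_\vt\cdot(u-f)}|$. Write $hu_k=Y(t_{k+1})-Y(t_k)-(p_{k+1}-p_k)$. Treat the increments of $Y$ by (F1) and (F2), and sum the increments of $p$ by parts. With $p_k^+=p_{k+1}$, this yields
\[
\sup_\vt|\av{f_\vt\cdot(u-f)}|\le C\|u\|_n\|p^+\|_n+\cO(\sqrt h+T^{-1/2}).
\]
By \eqref{voc}, $p_{k+1}=(1-q_0)p_k+\sqrt\eps\,\zeta_k+\cO(\eps)$, where the $\zeta_k$ are independent centred Gaussian vectors with $\E|\zeta_k|^2\le D$. Once $\eps\le h$ we have $1-q_0\le1/2$, and therefore
\[
\|p^+\|_n\le2\sqrt\eps\,\big(\|\zeta\|_n+\cO(\sqrt h)\big),\qquad \|\zeta\|_n^2\le D+\cO(n^{-1/2}).
\]
Also $\|u\|_n^2\le2D/h$ eventually, as in the case $\mu_*=0$. So a.s.\ $\|u\|_n\|p^+\|_n\le C\sqrt{\eps/h}\to0$ for large $n$. Thus $\|f_{\tilde\vt}-f\|_n\to0$, and Lemmas \ref{lem:erg} and \ref{lem:lyap} with A4 give $\tilde\vt\to\vt^0$.
\end{proof}

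\section{Asymptotic normality and efficiency}
Assume A1--A5. Let $g_\vt=\partial_\vt f_\vt$, a $d\times\ell$ matrix, and $g=g_{\vt^0}$. For $\mu>0$, with $v=\gamma p/\mu$, define
\[
c_\mu=\frac{\pi_\mu(g^\top(f-v))}{\pi_\mu(|f-v|^2)}\in\R^\ell,\qquad G_\mu(x,p)=g(x)-(f(x)-v)\,c_\mu^\top .
\]
For $\mu=0$ put $c_0=0$ and $G_0=g$. The information matrix is
\[
I(\mu)=s^{-2}\,\pi_\mu(G_\mu^\top G_\mu).
\]
It is positive definite. Indeed, if $G_\mu a$ vanishes identically, the dependence on $v$ gives $c_\mu\cdot a=0$, and then $a=0$ by A5. The matrix $I(0)$ is the Fisher information of the first order equation.

We first improve the discretization error in \eqref{unif} from $\sqrt h$ to $h$.

\begin{Lemma}\label{lem:fine}
Let $\varphi_\vt$ be $f_\vt$ or a column of $g_\vt$. Then
\[
\sup_{\Theta_0}|\av{\varphi_\vt\cdot u}|=\cO(1),\qquad
\sup_{\Theta_0}|\av{\varphi_\vt\cdot r}|=\cO(h),\qquad
\sup_{\Theta_0}|\partial_\vt\av{\varphi_\vt\cdot\xi}|=\cO(T^{-1/2}).
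\]
\end{Lemma}
\begin{proof}
The last bound follows from A5, (F1) and (F2). By linearity, A5 and (F2), it suffices to prove the first two for a single field $\varphi$ with $|\varphi|+|\nabla\varphi|\le(1+|x|)^j$, with constants depending on $\varphi$ only through $j$.

By \eqref{sbp} and \eqref{mom}, $\av{\varphi\cdot(f-u+e)}=\cO(1)$. Since $\av{\varphi\cdot(f+e)}=\cO(1)$ by (F1), we get $\av{\varphi\cdot u}=\cO(1)$. Then \eqref{u}, (F1) and $\sqrt{h/n}\le h\le\delta$ give
\begin{equation}\label{phip}
\av{\varphi\cdot p}=\cO(\delta).
\end{equation}
For $0<t\le2h$, Taylor's formula, \eqref{voc} and \eqref{mom} give
\[
f(x(t_k+t))-f(X_k)=\nabla f(X_k)\big[(1-e^{-t/\eps})p_k+m_k(t)\big]+\cO(h).
\]
Here $m_k(t)=\cO(\sqrt h)$ is a Wiener integral over $[t_k,t_k+t]$. Multiply by $\varphi(X_k)$ and average over $k$. By \eqref{phip} applied to $(\nabla f)^\top\varphi$, the term with $p_k$ is $\cO(q_0\delta)=\cO(h)$. By (F1), the term with $m_k(t)$ is $\cO(\sqrt{h/n})=\cO(h)$. Integration against $K(t)\,dt/h$ gives $\av{\varphi\cdot r}=\cO(h)$.
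\end{proof}

\begin{Theorem}\label{th:clt}
Assume A1--A5, $h\to0$ and $T\to\infty$. If $\mu_n\to\mu_*$ in $[0,\bar\mu]$, then
\begin{equation}\label{lin}
\sqrt T(\hat\vt_n^{\mu_n}-\vt^0)=I(\mu_*)^{-1}S_n+O_\P(h\sqrt T)+o_\P(1),
\end{equation}
where
\[
S_n=\frac1{s\sqrt T}\int_0^TG_{\mu_*}(Z(t))^\top dW(t)\ \Longrightarrow\ \mathcal N(0,I(\mu_*)).
\]
Consequently $\hat\vt_n^\mu-\vt^0=O_\P(T^{-1/2}+h)$ uniformly in $\mu\in[0,\bar\mu]$. If also $nh^3\to0$, the estimator is {\bf uniformly asymptotically normal}: in the bounded Lipschitz distance,
\[
\sup_{0\le\mu\le\bar\mu}d_{\rm BL}\Big({\rm Law}\big(\sqrt T(\hat\vt_n^\mu-\vt^0)\big),\ \mathcal N\big(0,I(\mu)^{-1}\big)\Big)\to0 .
\]
\end{Theorem}
\begin{proof}
Write $\pi,G,I$ for the objects attached to $\mu_*$, and put $y=\hat\vt-\vt^0$ and $\hat g=g_{\hat\vt}$. Let $\varrho_n$ denote any term of the form $O_\P(h)+o_\P(T^{-1/2})$. By Theorem \ref{th:cons}, $y$ and $\hat\eta$ are $o_\P(1)$. Lemma \ref{lem:fine} therefore gives
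\[
\av{\hat g^\top e}=\av{g^\top\xi}+\varrho_n,\qquad \av{\hat f\cdot e}=\av{f\cdot\xi}+\varrho_n,\qquad \av{\hat g^\top(f-u)}=O_\P(1).
\]
The two averages containing $\xi$ are $\cO(T^{-1/2})$. With probability tending to one, $\hat\vt$ is interior and $1+\hat\eta>0$. Differentiating \eqref{basic} in $\vt$ then gives $\av{\hat g^\top\hat\Delta}=\av{\hat g^\top e}$. Since $\hat\Delta=(1+\hat\eta)(\hat f-f)+\hat\eta(f-u)$, Taylor's formula and Lemma \ref{lem:erg}(c) turn this into
\begin{equation}\label{score1}
\big(\pi(g^\top g)+o_\P(1)\big)y+\hat\eta\,\av{\hat g^\top(f-u)}=\av{g^\top\xi}+\varrho_n .
\end{equation}
We show that
\begin{equation}\label{lin2}
y=\pi(G^\top G)^{-1}\av{G(Z)^\top\xi}+\varrho_n .
\end{equation}

{\it Case $\mu_*=0$.} By Lemma \ref{lem:energy}, $\delta\|\hat f-u\|_n^2\in[D/3,2D]$ with probability tending to one, and then \eqref{eta} holds. Here $\delta\to0$ and $\|\hat f-f\|_n=O_\P(1)|y|$. Moreover $\delta N=\cO(\sqrt{\eps/T}+\tau)=\varrho_n$ and $\delta\av{\hat f\cdot e}=\varrho_n$. Hence $\hat\eta=o_\P(1)|y|+\varrho_n$, and \eqref{score1} gives \eqref{lin2}.

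{\it Case $\mu_*>0$.} Now $q_0\to0$, so $\hat q\in(0,1/2)$ with probability tending to one. Differentiating \eqref{basic} in $\eta$ gives
\begin{equation}\label{score2}
\av{(\hat f-u)\cdot\hat\Delta}+\tfrac12\mathcal R'(\hat\eta)=\av{\hat f\cdot e}-N .
\end{equation}
Since $\chi$ is Lipschitz on $[0,1/2]$, we have $|\mathcal R'(\hat\eta)|\le CQ|\hat\eta|$. By \eqref{w}, $Q=\cO(q_0^2/h)=o_\P(1)$. With $v=\gamma p/\mu_*$, Lemma \ref{lem:energy} gives $N=\av{v\cdot\xi}+\varrho_n$, and \eqref{u} gives $\|u-v\|_n=o_\P(1)$. Let $H=(g,\,f-v)$, a $d\times(\ell+1)$ matrix. Then \eqref{score1} and \eqref{score2} read
\[
\big(\pi(H^\top H)+o_\P(1)\big)\binom y{\hat\eta}=\av{H^\top\xi}+\varrho_n .
\]
The matrix $\pi(H^\top H)$ is invertible by A5 and Lemma \ref{lem:erg}(a), and $\av{H^\top\xi}=O_\P(T^{-1/2})$. By block elimination, the first $\ell$ rows of $\pi(H^\top H)^{-1}H^\top$ are $\pi(G^\top G)^{-1}G^\top$. This gives \eqref{lin2}.

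In both cases $\av{G^\top\xi}=sT^{-1}\int_0^{T+h}\bar G(t)^\top dW(t)$, where
\[
\bar G(t_k+t)=K(t)G(Z_k)+(1-K(t))G(Z_{k-1}),\qquad 0\le t<h,\quad 1\le k\le n-1,
\]
and $\bar G=\cO(1)$ on the two end intervals. The two weights add up to one, so $\bar G(t)-G(Z(t))=\cO(\sqrt h)$ on $[h,T)$ by \eqref{mom}. It\^o's isometry gives $\sqrt T\av{G^\top\xi}=s^2S_n+o_\P(1)$, and \eqref{lin} follows. By \eqref{riem} and Lemma \ref{lem:erg}(c), the quadratic variation of the integral defining $S_n$ tends to $I$ in probability. The martingale central limit theorem gives $S_n\Rightarrow\mathcal N(0,I)$.

The uniform rate follows because every sequence of masses has a convergent subsequence. If $nh^3=Th^2\to0$, we have shown that the laws converge to $\mathcal N(0,I(\mu_*)^{-1})$ whenever $\mu_n\to\mu_*$. Such continuous convergence on a compact interval implies that the limit is continuous in $\mu_*$ and that the convergence is uniform.
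\end{proof}

It remains to show that the covariance is optimal. Let $\mu_n\to\mu_*<\bar\mu$. For $a\in\R^\ell$ put
\[
\vt_{n,a}=\vt^0+a/\sqrt T,\qquad \eta_{n,a}=-c_{\mu_*}\cdot a/\sqrt T .
\]
Let $\P_{n,a}$ be the law of the whole trajectory of \eqref{sde} on $[0,T+h]$ with parameter $\vt_{n,a}$, mass $\mu_n/(1+\eta_{n,a})$, intensity $\sigma/(1+\eta_{n,a})$, and unchanged initial data. For positive mass, the trajectory determines the velocity. If $\mu_*=0$, only $\vt$ is perturbed, so the bound below applies even when $\mu_n$ and $\sigma$ are known.

\begin{Theorem}\label{th:eff}
Assume A1--A5, $T\to\infty$ and $nh^3\to0$. Let $L\ge0$ be a bounded continuous function on $\R^\ell$ with convex symmetric sublevel sets. Every sequence of estimators $\check\vt_n$ based on the whole trajectory satisfies
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|a|\le R}\E_{n,a}L\big(\sqrt T(\check\vt_n-\vt_{n,a})\big)\ \ge\ \int L\,d\mathcal N\big(0,I(\mu_*)^{-1}\big).
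\]
The estimator $\hat\vt_n$ is {\bf efficient}: for it, the supremum converges to the right side for every $R$.
\end{Theorem}
\begin{proof}
Under $\P_{n,a}$, equation \eqref{sde} can be written with $\eps=\mu_n/\gamma$ as
\[
\eps\ddot x=(1+\eta_{n,a})\big(f_{\vt_{n,a}}(x)-\dot x\big)+s\dot W .
\]
Only the drift depends on $a$. It changes by $\Delta_t=f_{\vt_{n,a}}-f+\eta_{n,a}(f_{\vt_{n,a}}-\dot x)$, where the last term is absent if $\mu_*=0$. The drifts have linear growth, so Girsanov's theorem applies. Under $\P_{n,0}$, A5 and \eqref{mom} give $\sqrt T\Delta_t-G_{\mu_*}(Z(t))a\to0$ in $L^2$, uniformly in $t$ and in bounded $a$. With \eqref{riem} and Lemma \ref{lem:erg}(c), we obtain for every $a_n\to a$
\[
\log\frac{d\P_{n,a_n}}{d\P_{n,0}}=\frac1s\int_0^{T+h}\Delta_t\cdot dW-\frac1{2s^2}\int_0^{T+h}|\Delta_t|^2dt
=a\cdot S_n-\tfrac12a^\top I(\mu_*)a+o_\P(1).
\]
This is local asymptotic normality with nonsingular information $I(\mu_*)$. The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} states that any sequence of experiments with this property obeys the asserted lower bound.

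By \eqref{lin} and Le Cam's third lemma, $\sqrt T(\hat\vt_n-\vt_{n,a_n})\Rightarrow\mathcal N(0,I(\mu_*)^{-1})$ under $\P_{n,a_n}$ for every convergent sequence $(a_n)$. The last assertion follows by compactness of $\{|a|\le R\}$.
\end{proof}

\section{An example}\label{sec:ex}
Consider a particle in a harmonic trap of unknown stiffness, so that $b(x,\vt)=-\vt x$. Let $\Theta\subset(0,\infty)$ be a compact interval with $\vt^0$ in its interior. Assumptions A1--A5 and A3$'$ hold for every $\bar\mu$. Under $\pi_\mu$, the coordinates of $x$ and, for $\mu>0$, those of $v$ are independent centred Gaussian variables. Their variances are $\sigma^2/(2\gamma\vt^0)$ and $\sigma^2/(2\gamma\mu)$ respectively. Computing $I(\mu)$ from these values, we obtain from Theorem \ref{th:clt}
\[
\sqrt T(\hat\vt_n^\mu-\vt^0)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{2\vt^0}d\Big(\gamma+\frac{\mu\vt^0}\gamma\Big)\Big),
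\]
uniformly in $\mu\in[0,\bar\mu]$, whenever $T\to\infty$ and $nh^3\to0$.

The estimator $\tilde\vt_n^\mu$ of \cite{HDC} is the projection onto $\Theta$ of $-\gamma\av{X\cdot u}/\|X\|_n^2$. The identity $2hX_k\cdot u_k=|X_{k+1}|^2-|X_k|^2-h^2|u_k|^2$ and Lemma \ref{lem:energy} give
\[
-2\av{X\cdot u}=h\|u\|_n^2+\cO(T^{-1})=D(1-\kappa)+\cO(\sqrt h+T^{-1/2}).
\]
By Lemma \ref{lem:erg}(c), $\|X\|_n^2\to D\gamma/(2\vt^0)$ in probability along every sequence of masses. Hence, as $h\to0$ and $T\to\infty$,
\[
-\frac{\gamma\av{X\cdot u}}{\|X\|_n^2}=\vt^0\Big[1-\frac{\mu_n}{\gamma h}\big(1-e^{-\gamma h/\mu_n}\big)\Big]+o_\P(1).
\]
This is an explicit instance of the sampling bias described in \cite{PS,PPS}. It shows that $\tilde\vt_n^{\mu_n}$ is consistent if and only if $\mu_n/h_n\to0$, so that condition cannot be weakened in Theorem \ref{th:cons}(iii).

For instance, take $h=n^{-1/2}$ and $\mu_n=\gamma h$. Then $\mu_n\to0$ and $n\to\infty$, but $\tilde\vt_n^{\mu_n}$ converges in probability to the projection of $e^{-1}\vt^0$ onto $\Theta$. From the same data, $\hat\vt_n^{\mu_n}$ converges to $\vt^0$ almost surely, with the optimal asymptotic variance $2\gamma\vt^0/(dT)$.

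\end{document}
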